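# Almost Global Stability and the Limits of Frequency Support under Hybrid Angle Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much frequency support the converters of a hybrid ac/dc grid can provide while hybrid angle control, in its smooth half-angle form, keeps the grid almost globally asymptotically stable (AGAS). Support is measured by the steady-state response to small load steps. First, we show that the known type of LaSalle function confines each converter to less than half of the response of matching control. Next, we let the ac areas grow large, with fixed inertia constants and with gains inversely proportional to their size. Under sign conditions on the operating point, AGAS itself then implies that an area imports less than 1/2 of its load step, and that any other area supplies less than 1/4 of it. Both constants are sharp. Finally, in the same limit, we give decentralized AGAS conditions under which additional storage breaks these bounds. With large inertia and much larger dc capacitance, lightly loaded low-loss converters can share load almost as a single synchronous grid does. The required amounts of storage are not explicit.

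## I. Introduction

A dc network lets non-synchronous ac areas pool their frequency reserves through interlinking converters (ILCs). Controls that tie the ac frequency to the dc voltage, such as matching control [5], serve this purpose, and have local or linearized guarantees in hybrid grids [6], [7]. Hybrid angle control (HAC) adds a half-angle feedback to matching control [2]. Tayyebi and Dörfler [1] proved that it renders a nonlinear hybrid grid AGAS, under decentralized conditions that involve neither the inertias nor the dc capacitances.

The certificates in [1], [2], and the later energy and passivity conditions in [3], [4], all bound the angle gain from below. That gain also sets the droop slope [2, Sec. V-B], and raising it makes an ILC less responsive to its area. This suggests a question that, to our knowledge, has not been studied: *how much frequency support is compatible with AGAS?*

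The answer rests on the $2^n$ equilibria found in [1]. They describe one physical state, and their Jacobians differ only in the signs of the angle gains. From this we derive a bound on all certificates of the known type (Theorem 1) and, for large areas, a necessary condition for AGAS (Theorem 2). We then prove AGAS beyond both limits when the storage is large (Theorem 3). Theorem 4 collects the resulting shares.

The tools are classical: the inertia theorem [8], composite Lyapunov functions [9], averaging [10], and invariant cones. Duplicate equilibria on a double cover are familiar from attitude control [11], and expelling trajectories from an unwanted well by negative damping appears in pendulum swing-up [12].

## II. Model Description and Support Measures

### A. Closed-loop dynamics

We use the model of [1] for $n$ areas, with complex dq quantities oriented as in [2]:

$$
\begin{aligned}
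\dot\delta&=\eta\hat v-\gamma\sin(\hat\delta/2)-\hat\omega,\\
L_{\rm dc}\dot i_{\rm n}&=-B^\top v-R_{\rm dc}i_{\rm n},\qquad \tau_{\rm dc}\dot i_{\rm s}=i_{\rm r}-\kappa_{\rm dc}\hat v-i_{\rm s},\\
C_{\rm dc}\dot v&=Bi_{\rm n}+i_{\rm s}-G_{\rm dc}v-\mu\,{\rm Re}(e^{-\mathbf i\delta}i),\\
L_{\rm f}\dot i&=\mu ve^{\mathbf i\delta}-(R_{\rm f}+\mathbf i\omega L_{\rm f})i-v_{\rm f},\\
C_{\rm f}\dot v_{\rm f}&=i-(G_{\rm f}+\mathbf i\omega C_{\rm f})v_{\rm f}-i_{\rm g},\\
L_{\rm g}\dot i_{\rm g}&=v_{\rm f}-(R_{\rm g}+\mathbf i\omega L_{\rm g})i_{\rm g}-b\omega,\\
J\dot\omega&=T_{\rm m}-D_{\rm f}\omega-D_{\rm d}\hat\omega+T_{\rm e},\qquad \tau_{\rm g}\dot T_{\rm m}=T_{\rm r}-\kappa_{\rm g}\hat\omega-T_{\rm m}.
\end{aligned}\tag{1}
$$

Here $\delta\in(\mathbb R/4\pi\mathbb Z)^n$ collects the ILC angles relative to their areas, $v$ the dc voltages, and $\omega$ the area frequencies. The imported torque is $T_{\rm e}=b\,{\rm Re}\,i_{\rm g}$, and $B$ is the incidence matrix of an arbitrary dc graph.

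All physical parameters and gains are positive. Products are componentwise, and parameter vectors are identified with diagonal matrices. We write $x=(\delta,y)$, and a hat denotes the deviation from the following equilibrium.

**Assumption 1 (Consistent references).** The inputs $i_{\rm r}$ and $T_{\rm r}$ are chosen so that (1) has an equilibrium $x^\star=(\delta_{\rm r},y^\star)$ with $v=v_{\rm r}>0$ and $\omega=\omega_{\rm r}>0$.

The system is *AGAS* if $x^\star$ is stable and attracts Lebesgue-almost every initial state. We abbreviate
$$\phi=\hat\delta/2,\qquad s=\sin\phi,\qquad c=\cos\phi .$$
For $S\subseteq\{1,\dots,n\}$, adding $2\pi$ to the angles $\delta_j$, $j\in S$, turns $x^\star$ into a *twin* equilibrium $x_S$. The letters $C$ and $\alpha$ denote positive constants that may change from line to line.

### B. Large areas

We describe areas of size $1/\varepsilon$ relative to their ILCs by
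$$(D_{\rm f},D_{\rm d},\kappa_{\rm g})=(\bar D_{\rm f},\bar D_{\rm d},\bar\kappa_{\rm g})/\varepsilon,\qquad(\gamma,\eta)=\varepsilon(\bar\gamma,\bar\eta).$$
Gains of this order make the droop of an ILC comparable with that of its area. Set $w=\hat\omega/\varepsilon$ and $d=\bar D_{\rm f}+\bar D_{\rm d}+\bar\kappa_{\rm g}$. We consider three regimes, with $\varepsilon_1,\varepsilon_2\in(0,1]$.

- **(S0) Fixed inertia constants:** $J=\bar J/\varepsilon$.
- **(S1) Large inertia and stiff dc sources:** $J=\bar J/(\varepsilon^2\varepsilon_1)$ and $\kappa_{\rm dc}=\bar\kappa_{\rm dc}/\varepsilon_2$.
- **(S2) Large inertia and dc storage:** $J=\bar J/(\varepsilon^2\varepsilon_1)$ and $C_{\rm dc}=\bar C_{\rm dc}/(\varepsilon\varepsilon_1\varepsilon_2)$.

All other data are fixed, except that $T_{\rm r}$ follows Assumption 1.

### C. Quasi-static relations

Let $Z_{\rm f}$, $Z_{\rm g}$ be the filter and line impedances and $Y_{\rm f}$ the shunt admittance, all at $\omega_{\rm r}$. Put $Z_{\rm t}=Z_{\rm f}+Z_{\rm g}+Z_{\rm f}Y_{\rm f}Z_{\rm g}$. For $\omega=\omega_{\rm r}$ and frozen $(\delta,v)$, the ac steady state satisfies
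$$Z_{\rm t}i=(1+Y_{\rm f}Z_{\rm g})\mu ve^{\mathbf i\delta}-b\omega_{\rm r},\qquad Z_{\rm t}i_{\rm g}=\mu ve^{\mathbf i\delta}-(1+Y_{\rm f}Z_{\rm f})b\omega_{\rm r}.$$
Define $K>0$, the loss angle $\vartheta$, and real coefficients $k,\ell,q,r$ by
$$Ke^{\mathbf i\vartheta}=\mathbf i\mu b/Z_{\rm t},\qquad k+\mathbf i\ell=Ke^{\mathbf i(\delta_{\rm r}+\vartheta)},\qquad q+\mathbf ir=K\omega_{\rm r}e^{\mathbf i(\delta_{\rm r}-\vartheta)}.$$
Further, let
$$g=G_{\rm dc}+\kappa_{\rm dc}+\mu^2{\rm Re}\frac{1+Y_{\rm f}Z_{\rm g}}{Z_{\rm t}},\qquad \mathcal L=BR_{\rm dc}^{-1}B^\top,\qquad Z=(g+\mathcal L)^{-1}.$$
Passivity of the ac circuit gives $g>\kappa_{\rm dc}$. The matrix $Z$ is positive definite with nonnegative entries.

When all electrical states other than $v$ are at steady state, $\hat T_{\rm e}=\mathcal T$ and $C_{\rm dc}\dot v=-(g+\mathcal L)\hat v-\mathcal I$, where
$$
\begin{aligned}
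\mathcal T&=Kv\sin(\delta+\vartheta)-\ell v_{\rm r}=2v(k\,sc-\ell s^2)+\ell\hat v,\\
\mathcal I&=K\omega_{\rm r}\sin(\delta-\vartheta)-r=2(q\,sc-rs^2).
\end{aligned}\tag{2}
$$

**Assumption 2 (Normal operating point).** For every $j$, we have $k_j>0$, $q_j>0$, and $p_j:=\bar\eta_j-\ell_j/d_j>0$.

Thus, advancing an ILC angle increases the power drawn from the dc side and delivered to the area. A higher dc voltage advances the angle.

### D. Support measures

Subtract small loads $T_{\rm L}$ from $T_{\rm r}$ and $I_{\rm L}$ from $i_{\rm r}$. The stationary equations do not involve $J$ or $C_{\rm dc}$. As $\varepsilon\to0$, their linearization becomes
$$(g+\mathcal L)\hat v=-q\hat\delta-I_{\rm L},\qquad dw=kv_{\rm r}\hat\delta+\ell\hat v-T_{\rm L},\qquad \tfrac12\bar\gamma\hat\delta=\bar\eta\hat v-w.\tag{3}$$
Define
$$a=\frac{kv_{\rm r}}d,\qquad\chi=\frac q{kv_{\rm r}},\qquad\beta=\frac a{a+\bar\gamma/2},\qquad h=\frac{pq}{a+\bar\gamma/2},$$
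together with $W=(g+h+\mathcal L)^{-1}$ and $\rho_j=h_jW_{jj}$. The factor $\chi$ converts torque into dc current, and equals $\omega_{\rm r}/v_{\rm r}$ without losses. Solving (3) gives
$$q\hat\delta=h\hat v+\chi\beta T_{\rm L},\qquad \hat v=-W(I_{\rm L}+\chi\beta T_{\rm L}).\tag{4}$$

Applying one load at a time, and using $\chi\beta=h/(dp)$, we obtain three *shares*:
$$
\begin{aligned}
\sigma_j&:=\frac{\hat T_{{\rm e},j}}{T_{{\rm L},j}}=\beta_j(1-\rho_j)+\Big(1-\frac{\bar\eta_j}{p_j}\Big)\rho_j,\\
\sigma^{\rm dc}_{mj}&:=-\frac{q_m\hat\delta_m}{I_{{\rm L},j}}=h_mW_{mj},\\
\sigma^{\rm ac}_{mj}&:=-\frac{q_m\hat\delta_m}{\chi_jT_{{\rm L},j}}=h_mW_{mj}\beta_j\qquad(m\ne j).
\end{aligned}\tag{5}
$$
The first is the fraction of its own load step that area $j$ imports. Its frequency deviation is therefore $1-\sigma_j$ times that of an isolated area. The other two are the fractions that area $m$ supplies, through its ILC angle, of a load step at dc node $j$ or in area $j$.

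## III. Frequency Support and Stability Analysis

### A. The cost of a LaSalle certificate

This subsection uses neither the scaling nor Assumption 2. Let $A_S$ be the Jacobian of (1) at $x_S$, and let $A^{(j)}$ be $A_\emptyset$ with $\gamma_j$ set to zero. When $A_\emptyset$ is invertible, define the *participation*
$$\pi_j=\det A^{(j)}/\det A_\emptyset .$$
It does not depend on $J$ or $C_{\rm dc}$.

The gain $\gamma_j$ occurs only in the column of $\delta_j$. By Cramer's rule, if $\pi_j\ne0$, the linearized steady response of $\delta_j$ to any constant disturbance is $\pi_j$ times its response for $\gamma_j=0$. Hence $\pi_j=1$ corresponds to matching control, and $\pi_j\to0$ to an angle locked to the grid.

Call
$$\mathcal V=2\sum_j\lambda_j(1-c_j)+\tfrac12\xi^\top P\xi,\qquad\xi=y-y^0(\delta),$$
a *certificate* if $\dot{\mathcal V}\le-\alpha(|s|^2+|\xi|^2)$ everywhere. Here $\lambda_j>0$, $P\succ0$, and $y^0$ is smooth and $2\pi$-periodic with $y^0(\delta_{\rm r})=y^\star$. The function in [1] has this form with $y^0\equiv y^\star$.

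**Theorem 1 (Certified participation).** *Under Assumption 1, if a certificate exists, then (1) is AGAS and $\pi_j<1/2$ for every $j$.*

*Proof.* Each $x_S$ is a critical point of $\mathcal V$. Its Hessian $P_S$ is nonsingular with exactly $|S|$ negative eigenvalues. Expanding $\dot{\mathcal V}$ to second order gives $P_SA_S+A_S^\top P_S\prec0$.

The inertia theorem [8] states that, under this inequality, $A_S$ has no imaginary eigenvalues, and has as many in the right half-plane as $P_S$ has negative ones. So $x^\star$ is asymptotically stable, and the other twins have stable manifolds of measure zero. LaSalle's principle then yields AGAS, as in [1].

The Jacobian $A_{\{j\}}$ is $A_\emptyset$ with $\gamma_j$ replaced by $-\gamma_j$. The determinant is affine in $\gamma_j$, so
$$\det A_{\{j\}}=(2\pi_j-1)\det A_\emptyset.\tag{6}$$
Since $A_{\{j\}}$ has one unstable eigenvalue and $A_\emptyset$ has none, these determinants have opposite signs. ∎

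### B. Large areas with fixed inertia constants

In regime (S0) the restriction follows from AGAS itself, however AGAS is proved.

**Theorem 2 (Necessary conditions).** *Let Assumptions 1 and 2 hold in regime (S0), and suppose (1) is AGAS along a sequence $\varepsilon\to0$. Then*
$$(1-\beta_j)(1-\rho_j)\ge\tfrac12\quad\text{for all }j.\tag{7}$$
*Consequently, $\sigma_j<1/2$, $\sigma^{\rm dc}_{mj}<1/2$, and $\sigma^{\rm ac}_{mj}<1/4$.*

*Proof.* For $I_{\rm L}=0$, equations (3) reduce to $M\hat\delta=T_{\rm L}/d$, where $M=\bar\gamma/2+a+pZq$. By (4), $(M^{-1})_{jj}=(1-\rho_j)/(a_j+\bar\gamma_j/2)$. The limit of $\pi_j$ is therefore
$$\pi_j^0=1-\tfrac12\bar\gamma_j(M^{-1})_{jj}=1-(1-\beta_j)(1-\rho_j).$$

Let $M_j$ be $M$ with $\bar\gamma_j$ negated. Conjugation by $\sqrt{q/p}$ makes both matrices symmetric and makes $M$ positive definite. They differ by a matrix of rank one, so $M_j$ has at most one nonpositive eigenvalue. Suppose that $\pi_j^0>1/2$. As in (6), $\det M_j>0$, so all eigenvalues of $M_j$ are positive.

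With $w$ in place of $\omega$, the Jacobian at $x_{\{j\}}$ is
$$A=\begin{pmatrix}\varepsilon A_{11}&\varepsilon A_{12}\\A_{21}&A_{22}+O(\varepsilon)\end{pmatrix},\qquad A_{11}-A_{12}A_{22}^{-1}A_{21}=-M_j .$$
The matrix $A_{22}$ is Hurwitz, because it is block triangular with strictly dissipative electrical and mechanical blocks. All but $n$ eigenvalues of $A$ tend to those of $A_{22}$. Moreover, locally uniformly in $\zeta$,
$$\varepsilon^{-n}\det(\varepsilon\zeta I-A)\to\det(-A_{22})\det(\zeta I+M_j).$$
The remaining eigenvalues, divided by $\varepsilon$, thus tend to those of $-M_j$. Hence $x_{\{j\}}$ attracts an open set for all small $\varepsilon$. This contradicts AGAS and proves (7).

Since $W\prec h^{-1}$, both $\beta_j$ and $\rho_j$ lie in $(0,1)$, and (7) forces both below $1/2$. By (5), $\sigma_j<\pi_j^0\le1/2$. The discrete maximum principle and symmetry give $0\le W_{mj}\le W_{mm}$. Therefore $\sigma^{\rm dc}_{mj}\le\rho_m$ and $\sigma^{\rm ac}_{mj}\le\rho_m\beta_j$. ∎

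The following condition will show that these constants are sharp.

**Proposition 1 (A sufficient condition).** *Let Assumption 1 hold in regime (S0), and set $\lambda=K\omega_{\rm r}/(\bar\eta+K/d)$. If*
$$Q:=\lambda\,(\bar\gamma/2-Kv_{\rm r}/d)-(K\omega_{\rm r})Z(K\omega_{\rm r})\succ0,$$
*then (1) is AGAS for all small $\varepsilon$.*

*Proof.* Use $(w,\hat T_{\rm m})$ as mechanical coordinates, and let $y^0(\delta)$ be the steady state for frozen $\delta$ and $\varepsilon=0$. It has $\hat v^0=-Z\mathcal I$ and $w^0=\mathcal T(\delta,v^0)/d$. Write $\mathsf s=(|s_1|,\dots,|s_n|)$. By (2), componentwise,
$$|\hat v^0|\le2ZK\omega_{\rm r}\mathsf s,\qquad d\,|w^0|\le2Kv_{\rm r}\mathsf s+K|\hat v^0|.$$
Hence $\mathcal S=2\sum_j\lambda_j(1-c_j)$ satisfies
$$\dot{\mathcal S}\le-2\varepsilon\,\mathsf s^\top Q\mathsf s+C\varepsilon|s||\xi| .$$

Split $\xi=y-y^0(\delta)$ into electrical and mechanical parts $\xi_{\rm e}$ and $\xi_{\rm m}$. Let $E_{\rm e}$ and $E_{\rm m}$ be their energies, with weights $\tau_{\rm dc}/\kappa_{\rm dc}$, $\bar J$, and $\tau_{\rm g}/\bar\kappa_{\rm g}$ for the source, frequency, and turbine errors. All couplings within each part preserve power. Also, $|\dot\delta|+|\hat\omega|\le C\varepsilon(|s|+|\xi|)$. Thus
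$$
\begin{aligned}
\dot E_{\rm e}&\le-\alpha|\xi_{\rm e}|^2+C\varepsilon|\xi|(|s|+|\xi|),\\
\dot E_{\rm m}&\le-\alpha|\xi_{\rm m}|^2+C|\xi_{\rm m}||\xi_{\rm e}|+C\varepsilon|\xi|(|s|+|\xi|).
\end{aligned}
$$
For a large constant $\Lambda$ and all small $\varepsilon$, the function $\mathcal S+\Lambda E_{\rm e}+E_{\rm m}$ is a certificate. Theorem 1 applies. ∎

### C. Almost global stability with storage

Identity (6) detects only the parity of the number of unstable eigenvalues. A twin with two of them is compatible with $\pi_j>1/2$. Large storage produces this situation: the frequency and the dc voltage react too slowly to hold the twin against the reversed angle feedback. By Theorem 1, a proof of AGAS must then proceed without a certificate.

Let $\mathcal E(y)$ be the total stored energy, including the terms $\tau_{\rm dc}i_{\rm s}^2/(2\kappa_{\rm dc})$ and $\tau_{\rm g}T_{\rm m}^2/(2\kappa_{\rm g})$. For any fixed parameters, $\dot{\mathcal E}\le C-\alpha|y|^2$. So (1) has a compact global attractor $\mathcal A$, which is the union of its bounded complete orbits. We write $\|\cdot\|$ for the maximum over the invariant set under discussion, and repeatedly use the following fact.

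**(E)** At a point where a $C^1$ function attains its maximum or minimum over a compact invariant set, its time derivative vanishes.

**Lemma 1 (Uniform bounds).** *Under Assumption 1, fix $\varepsilon_1,\varepsilon_2$ in (S1) or (S2). The electrical states, $w$, and $\hat T_{\rm m}$ are bounded on $\mathcal A$, uniformly for small $\varepsilon$.*

*Proof.* Let $y_{\rm e}$ be the electrical states and $\mathcal E_{\rm e}$ their energy. Then $\dot{\mathcal E}_{\rm e}\le-\alpha|y_{\rm e}|^2+C(1+|\omega|^2)$. Moreover,
$$\alpha\Lambda|v|^2\le\mathcal E_{\rm e}\le C\Lambda|y_{\rm e}|^2,$$
with $\Lambda=1$ in (S1) and $\Lambda=1/\varepsilon$ in (S2). Applying (E) to $\mathcal E_{\rm e}$ gives $\|v\|\le C(1+\|\omega\|)$, because $\Lambda$ cancels. Repeating the argument without the dc capacitors, with $v$ as an input, gives the same bound for $y_{\rm e}$.

The same reasoning for $\sum_j(\varepsilon Jw^2+\tau_{\rm g}\hat T_{\rm m}^2/\bar\kappa_{\rm g})_j$ gives $\|w\|\le C\|\hat T_{\rm e}\|\le C(1+\varepsilon\|w\|)$. This bounds $w$. Finally, (E) gives $\|\hat T_{\rm m}\|\le C\|w\|$. ∎

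**Theorem 3 (Decentralized conditions with storage).** *Let Assumptions 1 and 2 hold, and consider either of the following cases.*

*(a) The regime is (S1), and $d\bar\gamma>2|\ell|v_{\rm r}$ at every node.*

*(b) The regime is (S2), and there are numbers $0<\bar v<v_0<\min_jv_{{\rm r},j}$ such that, at every node,*
$$g\,v_0>2K\omega_{\rm r},\tag{8}$$
$$d(\bar\gamma-p\bar v)>2|\ell|(v_{\rm r}+\bar v),\tag{9}$$
$$g\,\bar v>\frac qk\Big(\frac{d(\bar\gamma-p\bar v)}{v_{\rm r}-v_0}+2|\ell|\Big)+2|r|.\tag{10}$$

*Then there is $\bar\varepsilon>0$ such that, for any $\varepsilon_1,\varepsilon_2\le\bar\varepsilon$, system (1) is AGAS for all sufficiently small $\varepsilon$.*

Each angle will obey Adler's equation [13] with a slowly varying detuning $u_j$, and slips when $|u_j|>1$. Averaging along stable motions alone would not suffice, since slow-fast systems can have attracting cycles that follow unstable branches [14]. We therefore show that $|u_j|<1$ on the whole attractor.

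*Proof.* Unstarred constants are independent of $\varepsilon,\varepsilon_1,\varepsilon_2$. Starred constants may depend on $\varepsilon_1,\varepsilon_2$, and $\varepsilon$ is chosen last. A prime denotes the derivative with respect to $\varepsilon t$.

*Step 1: Normal form.* We define a fast error $\xi$, which in both cases contains $\hat T_{\rm m}+\bar\kappa_{\rm g}w$. Steady states are taken at $\omega=\omega_{\rm r}$.

In case (b), $\xi$ also contains the electrical states other than $v$, minus their steady state for frozen $(\delta,v)$.

In case (a), $\xi$ contains all electrical states, minus their steady state for frozen $\delta$. The dc voltage deviation is then $-Z\mathcal I+O(|\xi|)$ with $|Z|\le C\varepsilon_2$, and we absorb it into the remainders below. For the rest of the proof in case (a), the symbol $v$ stands for the constant $v_{\rm r}$, and $\hat v=\bar v=0$. Condition (9) then holds in both cases.

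Put $u=(\bar\eta\hat v-w)/\bar\gamma$ and
$$F=d(\bar\gamma u-p\hat v)+2v(k\,sc-\ell s^2).$$
By (2), system (1) becomes
$$
\begin{aligned}
\phi'&=\tfrac12\bar\gamma(u-s)+\varrho_1,\\
\bar J\bar\gamma\,u'&=-\varepsilon_1(F+\varrho_2),\\
\bar C_{\rm dc}v'&=-\varepsilon_1\varepsilon_2\big((g+\mathcal L)\hat v+\mathcal I+\varrho_3\big)\qquad\text{(case (b) only)},\\
\varepsilon\xi'&=A_{\rm f}(\delta,\omega)\,\xi+\varepsilon\Phi .
\end{aligned}\tag{11}
$$
The remainder $\varrho$ consists of terms linear in $\xi$, the terms containing $Z\mathcal I$ in case (a), and $-\bar J\bar\eta v'/\varepsilon_1$ in case (b). Hence
$$|\varrho|\le C\big(\varepsilon_2(|s|+|\hat v|)+|\xi|\big).$$
Where $|\xi|\le\varepsilon_2$, it has Lipschitz constants $C\varepsilon_2$ in $(\phi,v)$ and $C$ in $\xi$. It does not depend on $u$.

The energy of the fast states provides a constant matrix $P\succeq I$ with $\xi^\top PA_{\rm f}\xi\le-\alpha_*|\xi|^2$. The term $\Phi$ collects the derivatives of the steady states and the effect of $\omega-\omega_{\rm r}=\varepsilon w$. On bounded sets it is $C_*$-Lipschitz and bounded by $C_*(|s|+|u|+|\hat v|+|\xi|)$.

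On any compact invariant set, let $N=\|s\|+\|u\|+\|\hat v\|$. Lemma 1 and (E), applied to $\xi^\top P\xi$, give for small $\varepsilon$
$$\|\xi\|\le C_*\varepsilon N,\qquad\|\varrho\|\le C\varepsilon_2N.\tag{12}$$
Applying (E) to $\hat v^\top\bar C_{\rm dc}\hat v$, and then to each $u_j$, gives $N\le C(1+\varepsilon_2N)$. Thus $N\le C$ on $\mathcal A$.

*Step 2: A corrector for pole slips.* Take a small $\nu>0$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=1$ for $|u|\le1-\nu$ and $\psi=0$ for $|u|\ge1-\nu/2$. At each node define
$$\Theta(u,s)=\frac2{\bar\gamma}\big(1-\psi(u)\big)\int_0^s\frac{\zeta\,d\zeta}{u-\zeta+2\nu\,{\rm sgn}\,u}.$$
For $|u|\ge1-\nu$, the denominator has modulus at least $1-|\zeta|+\nu$. So $\Theta$ is smooth, and for such $u$,
$$\Big|sc-\frac{sc\,(u-s)}{u-s+2\nu\,{\rm sgn}\,u}\Big|\le\frac{2\nu\sqrt{2(1-|s|)}}{1-|s|+\nu}\le\sqrt{2\nu}.$$
Write $o(1)$ for any term bounded on $\mathcal A$ by $C\sqrt\nu+C_\nu(\varepsilon_1+\varepsilon_2)$, with $C$ independent of $\nu$. Such terms are made small by choosing first $\nu$ and then $\bar\varepsilon$. By (11) and (12),
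$$\Theta'=(1-\psi)\,sc+o(1).\tag{13}$$

*Step 3: In case (b), $|\hat v_j|\le\bar v$ on $\mathcal A$.* Maximize $|\hat v_j|$ over $\mathcal A$ and over $j$. At the maximizer, $v_j'=0$ and $\hat v_j(\mathcal L\hat v)_j\ge0$. Since $|\mathcal I|\le2K\omega_{\rm r}$, condition (8) shows that the maximum is below $v_0$. In particular, $v\ge v_{\rm r}-v_0>0$ on $\mathcal A$.

Now define
$$\tilde v=\hat v+\frac{2\varepsilon_2q}{\bar C_{\rm dc}}\Big(\varepsilon_1\Theta-\frac{\bar J\bar\gamma}{2kv}\int_0^u\psi\Big)=\hat v+o(1).$$
By (11) and (13), the terms in $sc$ cancel in its derivative:
$$-\frac{\bar C_{\rm dc}\tilde v'}{\varepsilon_1\varepsilon_2}=(g+\mathcal L)\hat v-2rs^2+\frac{q\psi}k\Big(\frac{d(p\hat v-\bar\gamma u)}v+2\ell s^2\Big)+o(1).\tag{14}$$

Suppose the claim fails, and maximize $|\tilde v_j|$ over $\mathcal A$ and $j$. At the maximizer, $\tilde v_j'=0$ and $|\hat v_j|\ge\bar v-o(1)$. Also ${\rm sgn}(\hat v_j)(\mathcal L\hat v)_j\ge-o(1)$. Multiply row $j$ of (14) by ${\rm sgn}\,\hat v_j$. Since $|u_j|\le1$ on the support of $\psi$, and $\bar\gamma>p\bar v$ by (9), we obtain
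$$0\ge g\bar v-2|r|-\frac qk\Big(\frac{d(\bar\gamma-p\bar v)}{v_{\rm r}-v_0}+2|\ell|\Big)-o(1).$$
This contradicts (10).

*Step 4: Slipping stops.* In both cases, set $\tilde u=u+2\varepsilon_1kv\Theta/(\bar J\bar\gamma)$. Then
$$-\bar J\bar\gamma\,\tilde u'/\varepsilon_1=d(\bar\gamma u-p\hat v)-2\ell vs^2+2kv\psi\,sc+o(1).$$
Suppose $|u_j|\ge1-\nu/2$ at a maximizer of $|\tilde u_j|$ on $\mathcal A$. There $\psi=0$, and (E) gives
$$d\bar\gamma(1-\nu/2)\le dp\bar v+2|\ell|(v_{\rm r}+\bar v)+o(1),$$
contrary to (9). Since $|\tilde u-u|\le C_\nu\varepsilon_1$, it follows that $|u_j|\le1-\nu/3$ on all of $\mathcal A$. We now fix $\nu$ and allow constants to depend on it.

Choose a compact neighborhood $\mathcal U$ of $\mathcal A$ on which
$$|u_j|\le1-\nu/4,\qquad|v|\le C,\qquad|\varrho|\le C\varepsilon_2,\qquad|\xi|\le C_*\varepsilon .$$
Every trajectory eventually stays in $\mathcal U$. Let $c_0=(1-(1-\nu/5)^2)^{1/2}$. On the part of $\mathcal U$ where $|c_j|\le c_0$, we have $|s_j|\ge1-\nu/5$, and therefore
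$$c_j'=\tfrac12\bar\gamma_j(s_j^2-s_ju_j)-s_j\varrho_{1,j}\ge\alpha .$$
Each angle thus eventually stays in one of the arcs $\Gamma_\pm=\{\pm\cos\phi\ge c_0\}$. Within $\mathcal U$, it cannot leave $\Gamma_+$.

*Step 5: Staying in $\Gamma_-$ is exceptional.* Fix $S\ne\emptyset$. Let $\mathcal B_S$ be the closed set of states whose forward orbits stay in $\mathcal U$, with $\phi_j\in\Gamma_-$ for $j\in S$ and $\phi_j\in\Gamma_+$ otherwise. For two such orbits, denote differences by $\Delta$, taking angle differences within the arcs. Put
$$X=|\Delta\phi_S|,\qquad Y=|\Delta\phi_{S^c}|,\qquad U=|\Delta(u,v)|,\qquad E=(\Delta\xi^\top P\Delta\xi)^{1/2}.$$
With $\alpha_1=c_0\min_j\bar\gamma_j/2$, equations (11) give
$$
\begin{aligned}
X'&\ge\alpha_1X-C\big(U+E+\varepsilon_2(X+Y)\big),\\
Y'&\le-\alpha_1Y+C\big(U+E+\varepsilon_2(X+Y)\big),\\
U'&\le C\varepsilon_1(X+Y+U+E),\\
\varepsilon E'&\le-\alpha_*E+C_*\varepsilon(X+Y+U+E),
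\end{aligned}
$$
wherever the differentiated norm is nonzero. The last line uses $|\xi|\le C_*\varepsilon$ to bound $(\Delta A_{\rm f})\xi$.

Set $\theta=\alpha_1/(8C)$, and consider the cone $Y\le X$, $U\le\theta X$, $E\le\theta X$, with $X>0$. For small parameters, $X'\ge\alpha_1X/2$ in this cone. On its three faces we have, respectively, $Y'<0$, $U'<\theta X'$, and $E'<0$. So the cone is forward invariant, and $X$ grows exponentially in it. This is impossible, because the arcs are bounded.

Hence no two distinct points of $\mathcal B_S$ differ only in $\phi_S$, in the coordinates of (11). By Fubini's theorem, $\mathcal B_S$ has measure zero. So do its preimages under the flow at integer times. Almost every trajectory therefore has its limit set in
$$\mathcal A_+=\{x\in\mathcal A:\ \text{all angles lie in }\Gamma_+\text{ along the complete orbit of }x\},$$
which is compact and invariant.

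*Step 6: $\mathcal A_+=\{x^\star\}$.* Take all norms over $\mathcal A_+$, and write $\varepsilon_3=\varepsilon_1+\varepsilon_2$. By (11) and (12), $\|u'\|\le C\varepsilon_1N$ and $\|v'\|\le C\varepsilon_1\varepsilon_2N$. Applying (E) to $s_j-u_j$, with $c_j\ge c_0$, gives
$$\|s-u\|\le C\varepsilon_3N.\tag{15}$$
Hence $F=f(u,v)+O(\varepsilon_3N)$, where
$$f(u,v)=u\big(d\bar\gamma+2kv\sqrt{1-u^2}-2\ell vu\big)-dp\hat v.$$

For $|\hat v|\le\bar v$, condition (9) gives $f(-1,v)<0<f(1,v)$. The derivative
$$\partial_uf=d\bar\gamma-4\ell vu+2kv\Big(2\sqrt{1-u^2}-\frac1{\sqrt{1-u^2}}\Big)$$
is strictly concave in $u$ and tends to $-\infty$ at $\pm1$. So $f$ decreases, increases, and decreases again. It has exactly one zero $u^0(v)$ in $[-1,1]$, and this zero is simple.

Consequently $u^0$ is smooth, and compactness gives $|f|\ge\alpha|u-u^0(v)|$. At a maximizer of $|u_j-u_j^0(v_j)|$, fact (E) gives $|u_j'|\le C|v_j'|$, and hence $|f|\le C\varepsilon_3N$ at that node. Thus
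$$\|u-u^0(v)\|\le C\varepsilon_3N.\tag{16}$$

In case (a), $u^0=0$. In case (b), the bracket in $f$ exceeds $dp\bar v$ by (9). So $u^0$ has the sign of $\hat v$, and $|u^0|\le|\hat v|/\bar v$. By (15) and (16),
$$\mathcal I=2qu^0\sqrt{1-(u^0)^2}-2r(u^0)^2+O(\varepsilon_3N).$$
At a maximizer of $|\hat v_j|$ over $\mathcal A_+$ and $j$, fact (E) therefore yields
$$(g_j-2|r_j|/\bar v)\,|\hat v_j|\le C\varepsilon_3N .$$
The coefficient is positive by (10).

In both cases we conclude that $N\le C\varepsilon_3N$. For small $\bar\varepsilon$ this forces $N=0$, and then $\xi=0$ by (12).

*Step 7: Stability.* Suppose $x^\star$ is unstable. Then orbits starting arbitrarily close to $x^\star$ reach the boundary of a fixed small ball, with first exit times tending to infinity. A limit of their exit points has its entire backward orbit in that ball, so it belongs to $\mathcal A$. By Step 4, its angles stay in $\Gamma_+$ for all time. It is thus a point of $\mathcal A_+$ other than $x^\star$, contradicting Step 6. ∎

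### D. Attainable support

**Theorem 4 (Main result: support compatible with AGAS).** *Consider data satisfying Assumptions 1 and 2, and call them admissible if (1) is AGAS for all small $\varepsilon$.*

1. *In regime (S0), the suprema of $\sigma_j$, $\sigma^{\rm dc}_{mj}$, and $\sigma^{\rm ac}_{mj}$ over admissible data are $1/2$, $1/2$, and $1/4$.*

2. *In regime (S1), for any dc graph and operating point, there are admissible choices of $\bar\gamma,\varepsilon_1,\varepsilon_2$ that bring every $\sigma_j$ arbitrarily close to*
$$\frac1{1+|\tan(\delta_{{\rm r},j}+\vartheta_j)|}.$$

3. *In regime (S2), for any connected dc graph with $n\ge2$ and any $d_1,\dots,d_n>0$, there are admissible data, with small load angles and losses, whose shares are arbitrarily close to those of one synchronous grid:*
$$\sigma_j=1-\frac{d_j}{d_1+\dots+d_n},\qquad\sigma^{\rm dc}_{mj}=\sigma^{\rm ac}_{mj}=\frac{d_m}{d_1+\dots+d_n}.$$
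*In particular, all three suprema equal $1$ in regime (S2).*

*Proof.* Parts 1 and 3 use the idealized data $K=\omega_{\rm r}=v_{\rm r}=1$, $\delta_{\rm r}=\vartheta=0$, and
$$Z=\frac{\mathbf 1\mathbf 1^\top}{\sum_jg_j},\qquad W=\frac{\mathbf 1\mathbf 1^\top}{\sum_j(g_j+h_j)}.$$
These are limits of data with positive parameters: take $C_{\rm f}$ small, choose $b$ accordingly, and let $R_{\rm f},R_{\rm g},G_{\rm f},R_{\rm dc}\to0$. The shares are continuous in this limit, and the conditions to be checked are strict. It therefore suffices to check the idealized data.

*Part 1.* Theorem 2 gives the upper bounds. For sharpness, take two areas with $d_1=d_2=1$ and, for small $t>0$,
$$g_1+g_2=t^{-2},\qquad\bar\eta=(1,\ t^{-3}-1),\qquad\frac{\bar\gamma}2=\Big(1+2t,\ 1+\frac1{t(1-2t)}\Big).$$
Then $Q={\rm diag}\big(t,\,t^2/(1-2t)\big)-t^2\mathbf 1\mathbf 1^\top$. This is positive definite because $t+(1-2t)<1$, so Proposition 1 applies. As $t\to0$, we have $\beta_1\to1/2$, $h_1\to1/2$, and $t^2h_2\to1$. By (5),
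$$(\sigma_1,\sigma_{21}^{\rm dc},\sigma_{21}^{\rm ac})\to(\tfrac12,\tfrac12,\tfrac14).$$

*Part 2.* Choose $d\bar\gamma$ slightly above $2|\ell|v_{\rm r}$ and apply Theorem 3(a). As $\varepsilon_2\to0$, we have $\rho_j\to0$, so $\sigma_j\to\beta_j$. With this choice of gain, $\beta_j$ is arbitrarily close to $k_j/(k_j+|\ell_j|)$.

*Part 3.* Take $g_j=5$, $\bar\gamma_j=t$, $\bar\eta_j=1/t$, and $v_0=1/2$. Condition (8) holds, while (9) and (10) read
$$0<2d_j(t-\bar v/t)<5\bar v.$$
Both inequalities hold for $\bar v$ slightly below $t^2$, so Theorem 3(b) applies. As $t\to0$, we have $\beta_j\to1$ and $th_j\to d_j$. Substitution in (5) gives the claim. ∎

**Remark 1 (Relation to earlier certificates).** First, $\sigma_j<\pi_j^0$ holds under Assumption 2. Whenever Theorem 3 yields $\sigma_j>1/2$, Theorem 1 therefore excludes every certificate for small $\varepsilon$. No retuning of the LaSalle function in [1] reaches these cases.

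Second, by Theorem 2, the same static data are not AGAS in regime (S0). Any condition that covers them must therefore involve the storage. For example, at a load angle $\delta_{\rm r}+\vartheta$ of $10^\circ$, regime (S1) permits a share of about $0.85$, whereas regime (S0) permits less than $0.5$.

Last, with the choice $\lambda_j=2/\eta_j$ made in [1], the Schur complement there gives $1/(2\eta_j(D_j-D_{\min,j}))$ as the final term of $\gamma_{\min,j}$. The preprint omits the factor $1/\eta_j$. Our comparison refers to the corrected condition.

**Remark 2 (Scope).** First, the shares are small-signal quantities, and AGAS concerns the nominal system. Second, Theorem 3 gives sufficient conditions only. They are local, apart from the common numbers $\bar v$ and $v_0$, but the thresholds on $\varepsilon,\varepsilon_1,\varepsilon_2$ may depend on the network. In (S2) the dc voltages must be slower than the area frequencies, which calls for dedicated storage. Last, the upper bounds rely on the twins. They are not claimed for the switching implementation in [2, Remark 9] or the power-based variants in [1], [3].

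## IV. Conclusions and Outlook

Almost global stability under half-angle HAC requires every twin of the operating point to be unstable. For large areas with fixed inertia constants, this limits an area's support to one half of its load step, and the contribution of any one other area to one quarter. Sufficient storage destabilizes the twins by a different mechanism. With light loading and low losses, it then permits nearly synchronous load sharing together with AGAS. Open problems include 1) explicit storage thresholds, 2) the largest inter-area share attainable with inertia alone, and 3) the corresponding limits for switching implementations.
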